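# The evaluation complexity of Low Order-Value Optimization problems with convex components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Low Order-Value Optimization (LOVO) the objective is the pointwise minimum of $r$ functions of $n$ variables. If these components are smooth and convex, the problem can be solved globally by minimizing each of them, which takes about $rn^2$ function values. We ask how much can be saved by settling for a weakly critical point, as LOVO algorithms do. We answer this question up to logarithmic factors, for every $r$, in the high-accuracy regime. A deterministic algorithm saves nothing. For randomized derivative-free algorithms, $rn+n^2\sqrt r$ component evaluations are necessary and sufficient. When gradients are available, the deterministic and randomized complexities are $rn$ and $r\sqrt n+n\sqrt r$. The upper bounds come from an adaptation of Aldous's local search. The lower bounds apply to arbitrary algorithms with exact evaluations, already under bound constraints.

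## 1 Introduction

This paper is about the cost of solving
$$
\min_{x\in\Omega} f_{min}(x),\qquad f_{min}(x)=\min\{f_1(x),\dots,f_r(x)\}, \tag{1}
$$
where $\Omega\subset\mathbb R^n$ is compact and convex, and each $f_i$ is a smooth convex function given by its own black box. The function $f_{min}$ is in general neither smooth nor convex.

Problem (1) is a Low Order-Value Optimization (LOVO) problem [4]. The usual goal in LOVO is a *weakly critical* point, that is, a point which is stationary for one of the components attaining the minimum there. Without assuming convexity, Álvarez, Birgin and Martínez [3] reach accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations using gradients. Schwertner and Sobral [15] do so without derivatives, using $\mathcal O((r+n)n^3\epsilon^{-2})$ component evaluations when their models are linear.

A distinctive feature of [15] is that it counts evaluations of single components. Its models are built for one $f_i$ at a time, and its implementation consults the other components only every few iterations. On test problems with convex quadratic components, the reported cost per component falls as $r$ grows. Such problems could also be solved globally, by minimizing all the components in turn. This suggests our question: *in the worst case, is a weakly critical point any cheaper than that, and by how much?*

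The case $r=1$ is well understood. Cutting-plane methods use $\tilde{\mathcal O}(n)$ gradients [13] or $\tilde{\mathcal O}(n^2)$ values [14]. The latter bound was recently shown to be nearly optimal for randomized algorithms, in [18] for Lipschitz functions and in [9] for quadratics. The dependence on the number of components has been studied for sums [17] and maxima [7] of convex functions, but these objectives are themselves convex. Enumeration and local search for sums of minima of convex functions are discussed in [16]. We know of no earlier work that determines the joint dependence on $r$ and $n$ for (1).

For local minima on graphs, Aldous [2] showed that it pays to sample many vertices and descend from the best one. Lower bounds in that setting use hidden random paths [1, 2] or, for deterministic algorithms, an adaptive adversary [11]. Hidden paths have also been used for stationary points of one nonconvex function in fixed dimension [6, 19]. We borrow these ideas. The difficulty here is that a convex component is not an opaque vertex. Its evaluations give global lower bounds, which might discard it for the rest of the run, and a partial minimization might already reveal its rank among the components. Our main task is to prove that such information does not help.

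The contributions of this paper are the following.

- We show that if one component can be minimized with $T$ evaluations, then a weakly critical point can be found with at most $3\sqrt{rT(r+T)}$ evaluations in expectation (Theorem 3.4).
- We prove that this is optimal up to logarithmic factors for every $r$, both with and without derivatives (Theorem 5.2). This is the main result.
- We prove that the saving disappears for deterministic algorithms, and also for global minimization (Theorem 5.3).

Up to logarithmic factors, and for polynomially small tolerances, the complexities are as follows.

| Task | Values only | Values and gradients |
|---|---|---|
| Weakly critical point, randomized | $rn+n^2\sqrt r$ | $r\sqrt n+n\sqrt r$ |
| Weakly critical point, deterministic | $rn^2$ | $rn$ |
| Global minimizer, randomized or deterministic | $rn^2$ | $rn$ |

Section 2 describes the evaluation model and the algorithm, which is analysed in Section 3. Section 4 constructs the hard problems, and Section 5 derives the lower bounds from them. Section 6 concludes.

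**Notation.** $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors are $e_1,e_2,\dots$, and $\succeq$ is the semidefinite order. Logarithms are natural, and $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 A sample-and-descend LOVO algorithm

We work under two assumptions throughout.

**Assumption 2.1.** The set $\Omega$ is compact and convex, with nonempty interior and diameter $D$. It is contained in an open, bounded, convex set $\mathcal X$.

**Assumption 2.2.** For each $i\in\mathcal I=\{1,\dots,r\}$, the function $f_i$ is convex and differentiable on $\mathcal X$. On that set, $\|\nabla f_i\|\le G$ and $\nabla f_i$ is $L$-Lipschitz.

Let $P_\Omega$ be the orthogonal projection onto $\Omega$, and write
$$
\mathcal I_{min}(x)=\{i\mid f_i(x)=f_{min}(x)\},\qquad \pi_i(x)=\|P_\Omega(x-\nabla f_i(x))-x\|,\qquad f_i^*=\min_\Omega f_i .
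$$
We use the criticality measure of [15].

**Definition 2.3.** A point $x\in\Omega$ is *$\epsilon$-weakly critical* if $\pi_i(x)\le\epsilon$ for some $i\in\mathcal I_{min}(x)$.

### 2.1 Evaluation framework

An *evaluation* is a pair $(i,x)\in\mathcal I\times\mathcal X$. Its answer is $f_i(x)$ in the *derivative-free* model, and $(f_i(x),\nabla f_i(x))$ in the *first-order* model. Answers are exact.

An algorithm knows $\Omega,\mathcal X,G,L,r$ and $\epsilon$. It chooses each evaluation, and finally an output in $\Omega$, as a measurable function of the previous answers. A randomized algorithm may also use an independent random seed. Only evaluations are counted. In the lower bounds, an algorithm has a fixed budget that it never exceeds.

### 2.2 Algorithm

A *$\delta$-solver of cost $T$* is a deterministic procedure that, given $i$, makes at most $T$ evaluations of $f_i$ and returns $y_i\in\Omega$ together with $v_i=f_i(y_i)\le f_i^*+\delta$. We construct one in Lemma 3.2.

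> **Algorithm 1: Sample-and-descend LOVO algorithm**
>
> **Input:** a $\delta$-solver and a sample size $s\in\{1,\dots,r\}$.
>
> 1. *Sampling phase.* Draw a uniformly random subset $\mathcal S\subset\mathcal I$ of size $s$. Compute $(y_i,v_i)$ for $i\in\mathcal S$, and let $i_0$ minimize $v_i$ over $\mathcal S$.
> 2. For $k=0,1,\dots$
>    - *Scanning phase.* Set $x_k=y_{i_k}$, evaluate all the components at $x_k$, and choose $j\in\mathcal I_{min}(x_k)$.
>    - *Swapping phase.* Compute $(y_j,v_j)$, unless it is already known. If $f_j(x_k)\le v_j$, return $(x_k,j)$. Otherwise set $i_{k+1}=j$.

Three comments are in order.

- The scheme is that of Aldous [2], applied to the set of indices.
- The solver ignores the current iterate. Hence $v_1,\dots,v_r$ are fixed before $\mathcal S$ is drawn.
- The stopping test compares $x_k$ with the solver's own answer for $f_j$. This is what yields an exactly active index from inexact solves.

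## 3 Convergence analysis

In this section we show that Algorithm 1 stops at an approximately weakly critical point, and we bound its cost. The first two lemmas are standard.

**Lemma 3.1.** *For $x\in\Omega$ and $i\in\mathcal I$,*
$$
\frac{\pi_i(x)^2}{2\max\{1,L\}}\le f_i(x)-f_i^*\le (D+G)\,\pi_i(x).
$$

*Proof.* Let $g=\nabla f_i(x)$ and $x^+=P_\Omega(x-g)$. Then $g^T(x^+-y)\le(x-x^+)^T(x^+-y)$ for all $y\in\Omega$. Therefore $g^T(x-y)\le(G+D)\pi_i(x)$, and convexity gives the second inequality.

Taking $y=x$ gives $g^T(x^+-x)\le-\pi_i(x)^2$. With $\lambda=1/\max\{1,L\}$, it follows that $f_i(x+\lambda(x^+-x))\le f_i(x)-\lambda\pi_i(x)^2/2$. This proves the first inequality. ∎

**Lemma 3.2.** *Let $0<\delta\le GD$ and $N=\lceil3n\log(2GD/\delta)\rceil$. There is a $\delta$-solver of cost $N$ in the first-order model, and one of cost $(n+1)N$ in the derivative-free model.*

*Proof.* We use the method of centres of gravity [13]. Let $\Omega_0=\Omega$. For $0\le l<N$, let $c_l$ be the centroid of $\Omega_l$, and compute $f_i(c_l)$ and a vector $g_l$ with $\|g_l-\nabla f_i(c_l)\|\le\delta/(2D)$. Without derivatives, forward differences with a small enough step do this with $n+1$ values. If $g_l=0$, then $c_l$ is $\delta/2$-optimal and we return it. Otherwise let $\Omega_{l+1}=\{x\in\Omega_l\mid g_l^T(x-c_l)\le0\}$.

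By Grünbaum's inequality [10], each cut keeps at most a fraction $1-1/e<e^{-1/3}$ of the volume. Let $x^*$ minimize $f_i$ on $\Omega$, and let $\alpha=\delta/(2GD)$. The set $x^*+\alpha(\Omega-x^*)$ has larger volume than $\Omega_N$, so one of its points $x$ satisfies $g_l^T(x-c_l)>0$ for some $l$. Then
$$
f_i(c_l)\le f_i(x)+\delta/2\le f_i^*+\alpha GD+\delta/2=f_i^*+\delta .
$$
It suffices to return the best centroid. ∎

**Lemma 3.3.** *Algorithm 1 stops after at most $1+|\{j\mid v_j<v_{i_0}\}|$ iterations. Its output $(x,j)$ satisfies $j\in\mathcal I_{min}(x)$ and $f_j(x)\le f_j^*+\delta$.*

*Proof.* If iteration $k$ is not the last, then $v_{i_{k+1}}<f_{min}(x_k)\le v_{i_k}$. So $i_1,i_2,\dots$ are distinct indices with $v_j<v_{i_0}$. At termination, $f_j(x_k)\le v_j\le f_j^*+\delta$. ∎

**Theorem 3.4.** *Let the solver have cost $T\ge1$, and take $s=\min\{r,\lceil\sqrt{r(r+T)/T}\,\rceil\}$. Then Algorithm 1 makes at most $3\sqrt{rT(r+T)}$ evaluations in expectation.*

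*Proof.* Order the indices by increasing $v_j$, breaking ties in a fixed way. The first element of $\mathcal S$ has expected position $(r+1)/(s+1)\le r/s$. By Lemma 3.3, this bounds the expected number of iterations. The expected cost is therefore at most
$$
sT+\frac rs(r+T).
$$
Let $s_*=\sqrt{r(r+T)/T}\ge1$. If $s_*\le r$, then $s_*\le s\le2s_*$ and the cost is at most $3s_*T$. If $s_*>r$, it is at most $rT+r+T\le3rT\le3s_*T$. ∎

Combining these results gives the upper bounds.

**Corollary 3.5.** *Let $\delta=\min\{GD,\epsilon^2/(2\max\{1,L\})\}$ and $\Lambda=\log(2GD/\delta)$. With the solver of Lemma 3.2 and the sample size of Theorem 3.4, Algorithm 1 always returns an $\epsilon$-weakly critical point. Its expected number of evaluations is*

1. *$\mathcal O\big(rn\sqrt\Lambda+n^2\sqrt r\,\Lambda\big)$ in the derivative-free model;*
2. *$\mathcal O\big(r\sqrt{n\Lambda}+n\sqrt r\,\Lambda\big)$ in the first-order model.*

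*With $s=r$ the algorithm is deterministic, its output is also $\delta$-optimal for (1), and it costs $\mathcal O(rn^2\Lambda)$ and $\mathcal O(rn\Lambda)$, respectively.*

Stopping at three times the bound of Theorem 3.4 gives a fixed budget and success probability at least $2/3$.

**Remark 3.6.** Any solver may be used in Theorem 3.4. The components of the QD test set of [15] are separable convex quadratics, each determined by $2n+1$ values. If this structure is known, an exact weakly critical point costs $\mathcal O(r\sqrt n+n\sqrt r)$ values in expectation.

## 4 A family of hard problems

In this section we build problems in which the components along a hidden path must be visited in order. Each component is protected by a *lock* with two layers. The inner layer is a quadratic, and the position of the component on the path is invisible until this quadratic is nearly minimized. The outer layer is a *gate*. It prevents old evaluations from revealing which component will be active at a new point.

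From now on, $n$ is larger than a suitable absolute constant $n_0$. We set
$$
p=\lceil2000\log n\rceil,\qquad d=\lfloor n/(4p)\rfloor,\qquad m=\lfloor n/4\rfloor,\qquad B=n^5,
$$
and
$$
H=\begin{cases}\lfloor d^2/8\rfloor=\Theta(n^2/\log^2n)&\text{in the derivative-free model},\\[2pt] \lfloor d/(8p)\rfloor=\Theta(n/\log^2n)&\text{in the first-order model}.\end{cases} \tag{2}
$$

### 4.1 The inner layer

We say that a procedure *opens* a function $V$ if it evaluates $V$ at a point where $V<9$.

Dorn et al. [9] proved that minimizing a convex quadratic with probability $2/3$ takes $\Omega(n^2)$ values. We need a variant in which the success probability is polynomially small and the minimum value is nearly known. We follow [9] in restricting a Wishart law to affine slices (see also [5] for Wishart matrices and gradients), and conclude with a volume comparison.

**Lemma 4.1.** *There is a distribution $\mathcal V$ on convex quadratics $V:\mathbb R^{(d-p)\times p}\to\mathbb R$ with the following properties.*

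1. *We have $0\le\min V\le1$ and $\|\nabla^2V\|\le162n$, and the minimizer has all its entries in $[-n,n]$.*
2. *A procedure making at most $H$ evaluations opens $V$ with probability at most $1/H$.*

*Proof.* Let $A$ be a standard $d\times d$ Wishart matrix with $d+1$ degrees of freedom. Its density on the positive semidefinite cone is proportional to $e^{-\operatorname{tr}A/2}$. Partition $A$ so that $A_{11}$ is $p\times p$, and put
$$
S=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad Y^*=-A_{22}^{-1}A_{21},\qquad X=\begin{bmatrix}I_p\\Y\end{bmatrix}.
$$
Define
$$
q_A(Y)=\operatorname{tr}(X^TAX)=\operatorname{tr}S+\|A_{22}^{1/2}(Y-Y^*)\|_F^2 .
$$

*Step 1: the distribution.* The matrix $S$ is $p\times p$ Wishart with $p+1$ degrees of freedom, and $\mathbb E A_{22}^{-1}=I/p$ [12, Section 3.2]. Each of the inequalities
$$
S\succeq\frac{I}{4p},\qquad \operatorname{tr}S\le16p^2,\qquad \|A_{22}^{-1}\|\le\frac{8d}p,\qquad \|A\|\le9d \tag{3}
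$$
holds with probability at least $7/8$. The first has probability $e^{-1/8}$, as is seen by translating the density of $S$. The next two follow from Markov's inequality applied to the traces. For the last, the norm of a $(d+1)\times d$ standard Gaussian matrix exceeds $\sqrt{d+1}+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [8].

So (3) holds with probability at least $1/2$. Let $\mathcal V$ be the law, conditional on (3), of
$$
V=36p\,q_A-\omega,\qquad\omega=\lfloor36p\operatorname{tr}S\rfloor\in\{0,\dots,576p^3\}.
$$
Then $\min V\in[0,1)$ and $\|\nabla^2V\|\le36p\cdot18d\le162n$. Since $Y^{*T}A_{22}Y^*\preceq A_{11}$, we also have $\|Y^*\|^2\le72d^2/p\le n^2$. This proves the first property.

*Step 2: linear measurements.* Let $A$ have the unconditioned Wishart law. Consider a deterministic procedure that makes at most $d^2/8$ adaptive linear measurements of $A$ and outputs $Y$. Call $A$ *favourable* if (3) holds and $q_A(Y)\le\min q_A+1/(4p)$. We claim that
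$$
\mathbb P(A\text{ is favourable})\le e^{-p/580}. \tag{4}
$$

After the output is chosen, measure also $\operatorname{tr}A$ and the $dp$ entries of $AX$. The answers define an affine space $\mathcal L$ of symmetric matrices, of dimension at least $d^2/2-d^2/8-dp-1\ge d^2/4$.

Given the answers, the law of $A$ is its density restricted to $\mathcal L$. Indeed, orthonormalize the successive measurements and complete them to a basis. Each basis element depends only on the earlier coordinates, so by Fubini's theorem the coordinate map preserves Lebesgue measure. As the trace is constant on $\mathcal L$, the conditional law is uniform on the convex body
$$
\mathcal K=\{A'\in\mathcal L\mid A'\succeq0\}.
$$
All matrices in $\mathcal K$ lead to the same output $Y$.

Suppose that $\mathcal K$ contains a favourable matrix, and fix one, $\bar A$. Let $A\in\mathcal K$ be any favourable matrix. Write an arbitrary vector of $\mathbb R^d$ as $v=X\alpha+(0,w)$. Then
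$$
v^TAv=\alpha^TS\alpha+\big\|A_{22}^{1/2}\big((Y-Y^*)\alpha+w\big)\big\|^2 .
$$
Because $A$ is favourable,
$$
\|A_{22}^{1/2}(Y-Y^*)\alpha\|^2\le\frac{\|\alpha\|^2}{4p}\le\alpha^TS\alpha .
$$
Hence $w^TA_{22}w\le2v^TAv$, and so $\|w\|^2\le(16d/p)\,v^TAv$. Since $(\bar A-A)X=0$,
$$
v^T\bar Av=v^TAv+w^T(\bar A_{22}-A_{22})w\le v^TAv+9d\|w\|^2\le\frac{145d^2}{p}\,v^TAv .
$$
Thus $A\succeq\gamma\bar A$ with $\gamma=p/(145d^2)$, and consequently $(A-\gamma\bar A)/(1-\gamma)\in\mathcal K$. All the favourable matrices in $\mathcal K$ therefore lie in $\gamma\bar A+(1-\gamma)\mathcal K$. This set has relative volume at most $(1-\gamma)^{d^2/4}\le e^{-p/580}$, which proves (4).

*Step 3: evaluations.* A value of $q_A$ is one linear measurement of $A$. A value and a gradient are determined by the $dp$ entries of $AX$. In either model, $H$ evaluations thus require at most $d^2/8$ measurements.

Fix the seed of a procedure making at most $H$ evaluations. For each integer $\omega'\in\{0,\dots,576p^3\}$, run it on $36p\,q_A-\omega'$ and output the best point evaluated. If (3) holds and the procedure opens $V$, then $A$ is favourable for the run with $\omega'=\omega$. By (4) and a union bound, the probability of opening $V\sim\mathcal V$ is at most
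$$
2(576p^3+1)e^{-p/580}\le n^{-2}\le1/H. \qquad∎
$$

**Corollary 4.2.** *Suppose that a procedure makes at most $Q$ evaluations in total of finitely many independent functions $V_j\sim\mathcal V$. Then it opens at most $2Q/H$ of them in expectation.*

*Proof.* Let $N_j$ count the evaluations of $V_j$. Condition on the seed and on the other functions. These determine whether $N_j\ge1$. Applying Lemma 4.1 to the first $H$ evaluations of $V_j$ gives
$$
\mathbb P(V_j\text{ is opened})\le\mathbb P(N_j>H)+\frac{\mathbb P(N_j\ge1)}H\le\frac{2\,\mathbb EN_j}H .
$$
Now sum over $j$. ∎

### 4.2 The outer layer

For $\rho>0$ and a finite vector $u$, define the smoothed maximum
$$
M_\rho(u)=\max\Big\{\lambda^Tu+\tfrac\rho2(1-\|\lambda\|^2)\ \Big|\ \lambda\ge0,\ \textstyle\sum_a\lambda_a=1\Big\}.
$$
It is convex and nondecreasing, and $\max_au_a\le M_\rho(u)\le\max_au_a+\rho/2$. If $u$ has a single entry, $M_\rho(u)$ is that entry. The gradient of $M_\rho$ is the maximizer $\lambda$, which is $1/\rho$-Lipschitz in $u$.

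The maximizer has the form $\lambda_a=\max\{u_a-\xi,0\}/\rho$, and $\lambda_a\le1$ forces $\xi\ge\max_au_a-\rho$. We obtain the following rule.
$$
\text{Deleting an entry }u_b\le\max_au_a-\rho\text{ changes neither the value nor the gradient of }M_\rho\text{ at }u. \tag{5}
$$

Given *offsets* $o\in[0,1]^m$, let
$$
u_a(z)=z_a-\frac1m\sum_{l=1}^mz_l-o_a,\qquad z\in\mathbb R^m,\quad a=1,\dots,m.
$$
The *closed gate* and the *gate with door* $b\in\{1,\dots,m\}$ are
$$
\Gamma^0(z)=(B+1)\Big(2+M_{1/m}\big((u_a(z))_a\big)\Big),\qquad \Gamma^b(z)=(B+1)\Big(2+M_{1/m}\big((u_a(z))_{a\ne b}\big)\Big).
$$
Some coordinate of $z$ is at least the mean of the coordinates. Also, each $u_a$ is $1$-Lipschitz, and $u_a(4me_b)\le-4$ for $a\ne b$. Therefore
$$
\Gamma^0\ge B+1\ \text{ everywhere},\qquad\Gamma^b(z)\le0\ \text{ if }\ \|z-4me_b\|^2\le2. \tag{6}
$$

A point $z$ *touches* $a$ if $u_a(z)>\max_lu_l(z)-1/m$. By (5), $\Gamma^b$ and $\Gamma^0$ have the same value and gradient at every point that does not touch $b$. Random offsets keep the number of touched indices small. A similar device is used in [20].

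**Lemma 4.3.** *Let $o$ be uniform on $[0,1]^m$. A procedure making at most $q$ evaluations of $\Gamma^0$, in either model, touches at most $2q$ distinct indices in expectation.*

*Proof.* Fix the seed. At each evaluated point, mark one index that maximizes $u_a$. At most $q$ indices are marked.

Now fix $a$, and run the procedure on $\Gamma^a$ instead. The points of this second run do not depend on $o_a$. They agree with those of the original run up to and including the first point that touches $a$. If $a$ is touched but never marked, then this point $z$ satisfies
$$
\max_{l\ne a}u_l(z)-\frac1m<u_a(z)\le\max_{l\ne a}u_l(z).
$$
So $o_a$ lies in one of at most $q$ intervals of length $1/m$ that are determined by the other offsets. This has probability at most $q/m$. Summing over $a$ completes the proof. ∎

### 4.3 The component functions

For now we work on $\Omega_n=[-n,n]^n$ and $\mathcal X_n=(-2n,2n)^n$, and we assume $r\ge36$. From the coordinates of $x$, select two disjoint blocks
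$$
x^\nu=(z^\nu,Y^\nu)\in\mathbb R^m\times\mathbb R^{(d-p)\times p},\qquad\nu\in\{0,1\}.
$$
The other coordinates play no role.

Fix a starting index $j_0$ and two disjoint sets $\mathcal I_0,\mathcal I_1\subset\mathcal I\setminus\{j_0\}$, each of size $h=\lfloor(r-1)/2\rfloor\ge r/3$. If an index is left over, its component is the constant $8$.

Each $j\in\mathcal I_0\cup\mathcal I_1$ has a *lock* $(o_j,b_j,V_j)$, made of offsets, a door and a quadratic as in Lemma 4.1. We write $\Gamma_j$ for its gate with door $b_j$, and $\Gamma_j^0$ for its closed gate. The *key* of $j$ is the point $(4me_{b_j},\arg\min V_j)$, whose entries lie in $[-n,n]$. By *random locks* we mean that all these data are independent, with $o_j$ and $b_j$ uniform and $V_j\sim\mathcal V$.

Let $K\ge1$ be an integer. A *path* is a sequence of distinct indices $j_1,\dots,j_\ell$ with $1\le\ell\le K$ and $j_t\in\mathcal I_{t\bmod2}$. Put $\phi_t=6-2t/K$, and define the *floors*
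$$
\begin{aligned}
F_{j_t}(z,Y)&=\phi_t+\frac{\|z-4me_{b_{j_{t+1}}}\|^2+V_{j_{t+1}}(Y)}{KB}&&\text{for }0\le t<\ell,\\
F_{j_\ell}&\equiv\phi_\ell,\\
F_j&\equiv8&&\text{for every other }j.
\end{aligned} \tag{7}
$$
The components are $f_{j_0}(x)=F_{j_0}(x^1)$ and
$$
f_j(x)=M_1\big(\Gamma_j(z^\nu),\,V_j(Y^\nu),\,F_j(x^{1-\nu})\big)\qquad\text{for }j\in\mathcal I_\nu. \tag{8}
$$
Thus a component on the path has its own lock in one block, while its floor leads the other block to the key of its successor.

By Lemma 4.1, each $V_j$ and each numerator in (7) is nonnegative and $\mathcal O(n^4)$ on $\mathcal X_n$, hence at most $B$. On $\mathcal X_n$ we therefore have
$$
\phi_t\le F_{j_t}\le\phi_t+1/K,\qquad4\le F_j\le8,\qquad f_{j_0}\le7 . \tag{9}
$$

An evaluation $(j,x)$ with $j\in\mathcal I_\nu$ *unlocks* $j$ if $\Gamma_j(z^\nu)<9$ and $V_j(Y^\nu)<9$. It *touches* $a$ if $z^\nu$ does so for the offsets $o_j$.

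**Lemma 4.4.** *For any locks and any path, the following statements hold.*

1. *If an evaluation of $f_j$ does not unlock $j$, its answer does not depend on $F_j$.*
2. *If it does not touch $b_j$, it does not unlock $j$, and its answer is that of $\Gamma_j^0$.*
3. *If $x\in\Omega_n$, $j\in\mathcal I_{min}(x)$ and $f_j(x)\le\min_{\Omega_n}f_j+1/(KB)$, then $j=j_\ell$ and $(j,x)$ unlocks $j_\ell$.*

*Proof.* In the first case, $\max\{\Gamma_j,V_j\}\ge9\ge F_j+1$, so (5) removes $F_j$ from (8). In the second, $\Gamma_j$ and $\Gamma_j^0$ have the same value and gradient. This value is at least $B+1\ge\max\{V_j,F_j\}+1$, so (5) removes the other two entries.

We turn to the third statement. By (5) and (9), $f_j=F_j$ wherever $\Gamma_j\le3$ and $V_j\le3$. An index outside $\{j_0,\dots,j_\ell\}$ is never active, since its component is at least $8>f_{j_0}$.

Suppose that $j=j_t$ with $t<\ell$. Placing the keys of $j_t$ (if $t\ge1$) and of $j_{t+1}$ in their blocks shows that $\min_{\Omega_n}f_{j_t}\le\phi_t+1/(KB)$. Since $F_{j_t}\le f_{j_t}$, the numerator in (7) is at most $2$ at $x$. By (6), we then have $\Gamma_{j_{t+1}}\le0$ and $V_{j_{t+1}}\le2$ at $x$. Hence
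$$
f_{j_{t+1}}(x)\le\phi_{t+1}+1/K<\phi_t\le f_{j_t}(x),
$$
which contradicts $j\in\mathcal I_{min}(x)$.

So $j=j_\ell$. Its key gives $\min_{\Omega_n}f_j=\phi_\ell$, and therefore $\max\{\Gamma_j,V_j\}\le f_j(x)<9$ at $x$. ∎

It remains to normalize these problems. Let $\mathcal F(n,r)$ be the class of problems (1) that satisfy Assumption 2.2 with
$$
\Omega=[-1,1]^n,\qquad\mathcal X=(-2,2)^n,\qquad G=L=1.
$$
The functions (8) are convex, because $M_1$ is convex and nondecreasing and its arguments are convex. On $\mathcal X_n$, the gradients of $\Gamma_j$, $V_j$ and $F_j$, and their Lipschitz constants, are bounded by a fixed power of $n$. By the chain rule, the same holds for $f_j$, with a bound $n^{C_0}$ that is independent of $r$ and $K$. So the functions $x\mapsto n^{-C_0-2}f_j(nx)$ form a problem in $\mathcal F(n,r)$. We set $C=C_0+9$.

**Corollary 4.5.** *If $\hat x$ is $\epsilon$-weakly critical for the normalized problem and $\epsilon\le n^{1-C}/K$, then $(j_\ell,n\hat x)$ unlocks $j_\ell$.*

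*Proof.* By Lemma 3.1, some active normalized component is within $(2\sqrt n+1)\epsilon\le n\epsilon$ of its minimum. In the original scale this gap is at most $n^{C_0+3}\epsilon\le1/(KB)$. Apply Lemma 4.4. ∎

## 5 Worst-case complexity

In this section we prove the lower bounds, working in the scale of (8). We extend every algorithm by $r$ final evaluations, one for each component at its output. By Corollary 4.5, a successful extended algorithm unlocks the last index of the path. *Time* means the position of an evaluation in a run.

We begin with randomized algorithms. For $r\ge36$, set
$$
\theta=\frac1{200},\qquad K=\big\lfloor\sqrt{\min\{r,H\}}\big\rfloor,\qquad W=\theta\max\{r,H\},\qquad Q=\frac{KW}2 .
$$
Since $K\le\sqrt r\le r/6$ and $K\le d$, we have
$$
K\le h/2,\qquad K\le\theta m,\qquad K^2W\le\theta rH. \tag{10}
$$

Let $\mathcal P$ be the problem given by random locks and an independent, uniformly random path of length $\ell=K$. Fix a deterministic procedure that makes at most $Q$ evaluations. Put $\tau_0=0$. For $t\ge1$, let $\tau_t$ be the first time at which the run on $\mathcal P$ unlocks one of $j_t,\dots,j_K$, with $\tau_t=\infty$ if it never does.

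The next lemma says that an advance along the path usually takes more than $W$ evaluations, whatever was learnt before.

**Lemma 5.1.** *For $0\le t<K$, the event $\mathcal A_t=\{\tau_{t+1}<\infty,\ \tau_{t+1}\le\tau_t+W\}$ has probability at most $1/10$.*

*Proof.* Write $J=j_{t+1}$. Let $\mathcal P_1$ be obtained from $\mathcal P$ by replacing the floors of $j_{t+1},\dots,j_K$ with the constant $8$. By Lemma 4.4, the runs on $\mathcal P$ and $\mathcal P_1$ make the same evaluations up to and including time $\tau_{t+1}$.

For any run, let $\sigma$ denote the first time at which it unlocks $j_t$. We take $\sigma=0$ if $t=0$, and $\sigma=\infty$ if $t\ge1$ and $j_t$ is never unlocked. For the run on $\mathcal P_1$ we have $\tau_t=\min\{\sigma,\tau_{t+1}\}$. Hence $\mathcal A_t\subset\mathcal E\cup\mathcal E'$, where

- $\mathcal E$ is the event that the run on $\mathcal P_1$ unlocks one of $j_{t+2},\dots,j_K$;
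- $\mathcal E'$ is the event that it unlocks $J$ no later than time $\sigma+W$.

To bound $\mathbb P(\mathcal E)$, condition on $j_1,\dots,j_{t+1}$, on their quadratics, and on all the gates. The run on $\mathcal P_1$ can then be simulated with at most $Q$ evaluations of the remaining quadratics. By Corollary 4.2, it unlocks at most $2Q/H$ of the remaining indices in expectation. This run is independent of $j_{t+2},\dots,j_K$, each of which is uniform on a set of at least $h/2$ remaining indices. By (10),
$$
\mathbb P(\mathcal E)\le K\cdot\frac{2Q}H\cdot\frac2h=\frac{2K^2W}{Hh}\le6\theta. \tag{11}
$$

To bound $\mathbb P(\mathcal E')$, draw a door $\beta$ and a quadratic $U\sim\mathcal V$, with $\beta$ uniform and both independent of everything else. Let $\mathcal P_2$ be obtained from $\mathcal P_1$ by using $(\beta,U)$ in place of $(b_J,V_J)$ in the floor $F_{j_t}$ only. Given $j_1,\dots,j_t$, the problem $\mathcal P_2$ is independent of $J$, and $J$ is uniform on at least $h/2$ indices. This has the following consequence.

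> **(∗)** In any set of at most $N$ times determined by $j_1,\dots,j_t$ and the run on $\mathcal P_2$, the expected number of evaluations of $f_J$ is at most $2N/h$.

We distinguish two cases.

*Case 1: $r\le H$.* Here $W=\theta H$, and the obstacle is the quadratic of $J$. The runs on $\mathcal P_1$ and $\mathcal P_2$ coincide before time $\sigma$. By (∗) and Markov's inequality, the probability that $f_J$ is evaluated more than $H/4$ times before $\sigma$ is at most
$$
\frac{8Q}{hH}=\frac{4K\theta}h\le2\theta .
$$

Now condition on everything except $V_J$, and simulate the run on $\mathcal P_1$ up to time $\sigma+W$. Before time $\sigma$, only evaluations of $f_J$ require an evaluation of $V_J$. From time $\sigma$ on, each step requires at most one. Outside the event just bounded, the simulation therefore uses at most $H/4+W+1\le H$ evaluations of $V_J$. On $\mathcal E'$ it opens $V_J$. Lemma 4.1, applied to the simulation cut off after $H$ evaluations of $V_J$, gives
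$$
\mathbb P(\mathcal E')\le2\theta+1/H\le3\theta .
$$

*Case 2: $r>H$.* Here $W=\theta r$, and the obstacle is the identity of $J$. Let $\mathcal P_3$ be obtained from $\mathcal P_2$ by giving $J$ the lock $(o_J,\beta,U)$. Jointly with the path, $\mathcal P_3$ has the same law as $\mathcal P_1$. So we may compute $\mathbb P(\mathcal E')$ on $\mathcal P_3$.

The problems $\mathcal P_2$ and $\mathcal P_3$ differ only in $f_J$. By Lemma 4.4, their runs make the same evaluations up to and including the first evaluation of $f_J$ that touches $b_J$ or $\beta$. Moreover, $J$ cannot be unlocked in $\mathcal P_3$ without touching $\beta$. Thus, if $\mathcal E'$ occurs for $\mathcal P_3$, the run on $\mathcal P_2$ contains such an evaluation no later than its own time $\sigma+W$. One of the following events then occurs in the run on $\mathcal P_2$:

- (a) $f_J$ is evaluated at a time in $(\sigma,\sigma+W]$;
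- (b) $f_J$ is evaluated more than $\theta m$ times;
- (c) one of the first $\lfloor\theta m\rfloor$ evaluations of $f_J$ precedes $\sigma$ and touches $b_J$ or $\beta$.

By (∗), event (a) has probability at most $2W/h\le6\theta$. By (∗), Markov's inequality and (10), event (b) has probability at most $2Q/(h\theta m)\le3K/m\le3\theta$.

Event (c) is empty if $t=0$. Otherwise, replace $f_J$ by $\Gamma_J^0$ in $\mathcal P_2$, and stop the run when it unlocks $j_t$ or has evaluated $\Gamma_J^0$ exactly $\lfloor\theta m\rfloor$ times. The evaluations of this auxiliary run are independent of $(b_J,\beta)$. Until it stops, they agree with those of the run on $\mathcal P_2$, up to and including the first evaluation of $f_J$ that touches $b_J$. So on (c) the auxiliary run touches $b_J$ or $\beta$ in the gate of $J$. By Lemma 4.3, it touches at most $2\theta m$ indices of that gate in expectation. As $b_J$ and $\beta$ are uniform, (c) has probability at most $4\theta$.

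In both cases $\mathbb P(\mathcal E')\le13\theta$. Together with (11), this gives $\mathbb P(\mathcal A_t)\le19\theta<1/10$. ∎

We can now prove the main result.

**Theorem 5.2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $r\ge1$ and $0<\epsilon\le n^{-C}$. Suppose that a randomized algorithm returns an $\epsilon$-weakly critical point with probability greater than $1/5$ on every problem in $\mathcal F(n,r)$. Then its budget is at least*

1. $c\left(\dfrac{rn}{\log n}+\dfrac{n^2\sqrt r}{\log^2n}\right)$ *in the derivative-free model;*
2. $c\left(\dfrac{r\sqrt n}{\log n}+\dfrac{n\sqrt r}{\log^2n}\right)$ *in the first-order model.*

*Proof.* Let $R=\sqrt{\min\{r,H\}}\,\max\{r,H\}$. Since $2R\ge r\sqrt H+H\sqrt r$, by (2) it suffices to bound the budget below by a constant multiple of $R$.

If $r<36$, take all the components equal to a single $V\sim\mathcal V$, normalized as in Section 4.3. By Lemma 3.1, an $\epsilon$-weakly critical point has $V\le2$. By Lemma 4.1, the extended algorithm needs more than $H$ evaluations. The claim follows because $R\le6H$.

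Let $r\ge36$, and suppose that the budget is at most $Q-r$. Fix the seed and run the extended algorithm on $\mathcal P$. As $K\le n$, Corollary 4.5 shows that success implies $\tau_K\le Q=KW/2$. In that case at most $K/2$ of the increments $\tau_{t+1}-\tau_t$ exceed $W$, so at least $K/2$ of the events $\mathcal A_t$ occur. By Lemma 5.1 and Markov's inequality, this has probability at most $1/5$.

Averaging over the seed yields a problem on which the algorithm succeeds with probability at most $1/5$, a contradiction. So the budget exceeds $Q-r$. Finally, $Q\ge\theta R/4$ and $r\le R/\sqrt H$, whence $Q-r\ge\theta R/8$ for $n\ge n_0$. ∎

The same locks show that the saving requires both randomization and the local nature of the goal.

**Theorem 5.3.** *Let $n\ge n_0$ and $r\ge1$. Each of the following tasks on $\mathcal F(n,r)$ requires $\Omega(rn^2/\log^2n)$ derivative-free evaluations, and $\Omega(rn/\log^2n)$ first-order evaluations:*

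1. *finding an $\epsilon$-weakly critical point deterministically, where $\epsilon\le n^{-C}/r$;*
2. *finding, with probability greater than $1/5$, a point at which $f_{min}$ is within $n^{-C}$ of its minimum.*

*Proof.* We must prove a bound of order $rH$. For $r<36$, it follows from the problem with equal components used above. Let $r\ge36$.

*First task.* Take $K=h$ and random locks. We build the path while the extended algorithm runs. Start with a fixed $j_1\in\mathcal I_1$, which determines $f_{j_0}$, and call the current last index of the path its *head*. By Lemma 4.4, the floor of an index is not needed until that index is unlocked. When an index $j$ is unlocked for the first time, proceed as follows.

- If $j$ is the $h$-th index to be unlocked, abort.
- Otherwise, if $j$ is the head $j_t$, append the least index of $\mathcal I_{(t+1)\bmod2}$ that has not been unlocked. This determines $F_j$ through (7).
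- Otherwise, set $F_j\equiv8$.

The appended index exists because fewer than $h$ indices have been unlocked. It is new because $j_1,\dots,j_t$ have all been unlocked.

Each answer requires at most two evaluations of the quadratics. Suppose that the extended budget is less than $hH/4$. By Corollary 4.2, the expected number of unlocked indices is then less than $h$. So for some choice of locks the process does not abort.

Fix these locks, end the path at its final head, and set all the other undetermined floors to $8$. The path has length at most $h$, and the resulting problem is consistent with every answer given. Its last index was never unlocked. By Corollary 4.5, the output is not $\epsilon$-weakly critical. The budget of a correct algorithm is therefore at least $hH/4-r$.

*Second task.* Take random locks, and let $f_{j_0}$ and all the floors be the constant $8$. With a fixed seed and $N$ evaluations, the extended algorithm unlocks at most $2N/H$ indices of this problem in expectation.

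Now choose $J\in\mathcal I_0\cup\mathcal I_1$ uniformly and independently, and change its floor to the constant $4$. The two runs agree until $J$ is unlocked, so this happens with probability at most $N/(hH)$. The modified problem has minimum $4$, and $f_{min}(x)<8$ only if $(J,x)$ unlocks $J$. In this scale the tolerance is $n^{C_0+2-C}<4$. Success with probability greater than $1/5$ thus requires $N>hH/5$, that is, a budget greater than $hH/5-r$. ∎

Corollary 3.5 and Theorems 5.2 and 5.3 establish the table in Section 1.

**Remark 5.4.** Theorem 5.2 remains true, with a larger $C$, for strongly convex components whose condition number is polynomial in $n$. To see this, add the known function $\|x\|^2/(2KBn^3)$ to every component of Section 4.3. This leaves $\mathcal I_{min}$ and the information in the answers unchanged. It alters optimality gaps on $\Omega_n$ by at most $1/(2KB)$, which is half the tolerance in Lemma 4.4.

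## 6 Conclusions

We have determined, up to logarithmic factors, the number of component evaluations needed to find an accurate weakly critical point of a LOVO problem with smooth convex components. The data profiles of [15] measure cost in simplex gradients of $f_{min}$, each worth $r(n+1)$ values. In this unit, the optimal randomized derivative-free cost is $1+n/\sqrt r$. It decreases with the number of components until $r$ is about $n^2$. The optimal deterministic cost is $n$ for every $r$, the same as that of global minimization.

These results count evaluations only, and the solver of Lemma 3.2 is not meant for practical use. The lower bounds concern polynomially small tolerances and allow polynomially large condition numbers. The optimal dependence on $r$ at moderate accuracy, or for well-conditioned components, is not settled here, and neither are the exact logarithmic factors.
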